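# Sharp Convergence Orders for the Semidiscrete Ritz–Galerkin Method in Nonlinear Parabolic Boundary Control with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the control of a heat equation through a nonlinear boundary condition, with bounds on the control and finitely many integral state constraints at every time. The reference control satisfies a Slater condition and a quadratic growth condition. For trial spaces with the usual approximation and inverse estimates, and undiscretized controls, the nearby approximate optimal controls converge in $L_2$ like $o(h^{1/2})$. For no such family of spaces can this be improved. If the data are Lipschitz, the boundary condition is affine in the control and the cost is strongly convex in the control, the order is $O(h)$. For linear finite elements this is best possible, even with $C^\infty$ data. If, moreover, the state constraints have $H^2$ weights and satisfy a uniform first order independence condition, and the terminal cost is quadratic with an $H^{3/2}$ target, then finite elements reach $O(h^{2-\mu})$ for every $\mu>0$. With linear elements the exponent 2 cannot be exceeded in general.

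**Key words:** Boundary control, nonlinear parabolic problem, state constraint, Ritz–Galerkin method, order of convergence, lower bounds

**AMS subject classification:** 49K20, 49M25, 65M15, 65M60

## 1 Introduction

This paper determines how fast optimal controls converge when the state equation of a nonlinear parabolic boundary control problem with state constraints is replaced by its semidiscrete Ritz–Galerkin approximation.

Strong convergence was established by TRÖLTZSCH [19]. Under a Slater condition and a second order sufficient condition, Theorem 3 of [19] bounds the *square* of the $L_2$ error by the sum of all consistency errors. This gives the order $h^{1/4-\mu}$. A trace estimate announced in [19, Section 4] would raise it to $h^{1/2-\mu}$.

Convex parabolic boundary control problems are treated by MALANOWSKI [14], ALT and MACKENROTH [2], and CHRYSAFINOS and KARATZAS [8]. For state constraints of the type considered here, but with controls acting in the domain, MEIDNER, RANNACHER and VEXLER [16] proved the order $\Delta t^{1/2}+h$ for a full discretization, up to a logarithm. LUDOVICI, NEITZEL and WOLLNER [13] extended this to semilinear equations under quadratic growth. These bounds are square roots of consistency errors, too. Almost second order is known for elliptic Neumann control without state constraints, see PFEFFERER and VEXLER [17] and the references there.

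Assuming the Slater condition and quadratic growth, we obtain the following orders for undiscretized controls (Theorem 1). The last column is Theorem 2.

| Further assumptions | Error | Optimality of the exponent |
|---|---|---|
| none | $o(h^{1/2})$ | for every family of trial spaces |
| (Lip) | $O(h)$ | for linear finite elements |
| (Ind), (Sob) | $O(h)$ | for every family of trial spaces |
| (Ind), (Lip), $H^2$ weights | $O(h^{3/2-\mu})$ | not claimed |
| the same with (Quad), (FE) | $O(h^{2-\mu})$ | up to $\mu$, for linear finite elements |

Here (Lip) asks for Lipschitz data, with a boundary condition affine and a cost strongly convex in the control. (Sob) is a mild Sobolev regularity of the weights and the terminal cost, (Quad) a quadratic terminal cost, and (FE) the local interpolation property of finite elements. (Ind) says that the almost active state constraints are uniformly independent and of first order. Precise statements are in Sections 3 and 4.

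The first line settles the order in the setting of [19]. The lower bounds show that the loss of a square root really occurs under the Slater condition alone. The first two estimates are proved with an additional term for discretized controls.

Several known ideas enter the proofs. Feasibility is restored with a Slater point, as in ALT [1] and [19]. The error in the objective is measured by its Lipschitz constant, as in BONNANS and SHAPIRO [5, Section 4.4]. Condition (Ind) is modelled on the stability theory for ordinary differential equations of MALANOWSKI [15] and DONTCHEV and HAGER [9]. We use it differently, to shift the exact and the approximate control in opposite directions, and therefore need no coercivity beyond quadratic growth. The weighted elliptic estimate in Lemma 4 is adapted from [17].

The *model problem* (P) is that of [19]: minimize

$$F(w,u)=\int_\Omega\phi(\xi,w(T))\,d\xi+\int_Q\psi(t,\xi,w)\,d\xi dt+\int_\Sigma\chi(t,\xi,w,u)\,dSdt \tag{1.1}$$

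subject to

$$w_t=\Delta w-w\ \text{ in }Q,\qquad \partial_nw=b(t,\xi,w,u)\ \text{ on }\Sigma,\qquad w(0)=w_o, \tag{1.2}$$

$$u\in U^{ad}=\{u\in L_\infty(\Sigma):u_1\le u\le u_2\}, \tag{1.3}$$

$$\int_\Omega\Phi_i(\xi)w(t,\xi)\,d\xi\le c_i(t),\qquad t\in[0,T],\ i=1,\dots,k. \tag{1.4}$$

The domain $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded and has a $C^\infty$ boundary $\Gamma$. We write $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. We assume $w_o\in H^{3/2}(\Omega)\cap L_\infty(\Omega)$, $\Phi_i\in L_\infty(\Omega)$, $c_i\in C[0,T]$, and $u_1<u_2$ in $C(\bar\Sigma)$.

The functions $\phi,\psi,\chi,b$ are measurable in $(t,\xi)$ and of class $C^2$ in $(w,u)$. On bounded sets of $(w,u)$, they and their derivatives up to order two are bounded and uniformly continuous, uniformly in $(t,\xi)$. Finally, $b_w$, $b_u$ and all second derivatives are bounded for bounded $u$ and *all* real $w$. In [19] the admissible states are uniformly bounded and the nonlinearities are cut off outside their range. A smooth cut-off provides our last assumption.

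We use the following *notations*.

- $\|\cdot\|_q$, $\|\cdot\|_Q$ and $\|\cdot\|_C$ are the norms of $L_q(\Sigma)$, $L_2(Q)$ and $C([0,T],\mathbb R^k)$. Trace operators are not written.
- $\|\cdot\|_{s,D}$ is the norm of $H^s(D)$, and $(\cdot,\cdot)_D$ is the inner product of $L_2(D)$.
- $\|\cdot\|_*$ is the norm of the dual of $H^{1/2}(\Omega)$.
- $\mathcal H^s(Q)=L_2(0,T;H^s(\Omega))\cap H^{s/2}(0,T;L_2(\Omega))$, and likewise $\mathcal H^s(\Sigma)$.
- For functions on $Q$,
$$\|y\|_V=\max_t\|y(t)\|_{0,\Omega}+\|y\|_{L_2(H^1)},\qquad [y]=\|y\|_2+\|y\|_Q+\|y(T)\|_* .$$

The number $\mu>0$ is arbitrarily small. Generic constants $c>0$ may depend on $\mu$, but never on $h$.

## 2 Variational approach to the control problem

Put $a(y,v)=(\nabla y,\nabla v)_\Omega+(y,v)_\Omega$. Let $y=S(y_0,g_Q,g_\Sigma)$ be the weak solution of

$$(y',v)_\Omega+a(y,v)=(g_Q,v)_\Omega+(g_\Sigma,v)_\Gamma\quad\forall v\in H^1(\Omega),\qquad y(0)=y_0. \tag{2.1}$$

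We collect some standard facts. The trace inequality

$$\|v\|_{0,\Gamma}^2\le c\|v\|_{0,\Omega}\|v\|_{1,\Omega} \tag{2.2}$$

and Gronwall's lemma show that

$$|g_\Sigma|\le c|y|+g\quad\Longrightarrow\quad\|y\|_V\le c\,(\|y_0\|_{0,\Omega}+\|g_Q\|_Q+\|g\|_2). \tag{2.3}$$

If $y_0,g_Q,g$ are bounded here, then $y$ and its trace are bounded in terms of their bounds [20, Chapters 5 and 7]. For $0\le r<1$ we have, without compatibility conditions,

$$\|y\|_{\mathcal H^{3/2+r}(Q)}\le c\,\big(\|y_0\|_{1/2+r,\Omega}+\|g_Q\|_{\mathcal H^r(Q)}+\|g_\Sigma\|_{\mathcal H^r(\Sigma)}\big). \tag{2.4}$$

For $s>1$, the space $\mathcal H^s(Q)$ is embedded in $C([0,T],H^{s-1}(\Omega))$ and in $H^{1/4}(0,T;H^{s-1/2}(\Omega))$. Functions in $\mathcal H^{3/2}(Q)$ have traces in $\mathcal H^1(\Sigma)$. For these results see [12, Chapter 4].

Let $0\le r<1$. The Slobodeckij form of the norm shows that a Lipschitz function of $(t,\xi)$ and of finitely many bounded elements of $\mathcal H^r$ belongs to $\mathcal H^r$, with a corresponding bound. Since $r/2<1/2$, multiplication by the indicator of a time interval, followed by extension by zero, is bounded in $\mathcal H^r$, uniformly in the interval.

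Fix a ball $\mathcal B\subset L_\infty(\Sigma)$ that contains the 1-neighbourhood of $U^{ad}$ and the sets $U_h^{ad}$ of Section 4. For $u\in\mathcal B$, equation (1.2) has a unique weak solution $w(u)$, and these solutions are uniformly bounded. Define

$$J(u)=F(w(u),u),\qquad G_{i,t}(u)=(\Phi_i,w(u)(t))_\Omega-c_i(t).$$

We write $G(u)\in C([0,T],\mathbb R^k)$ for the collection of all $G_{i,t}(u)$. Then (P) reads: minimize $J(u)$ subject to $u\in U^{ad}$ and $G(u)\le0$.

Let $\mathcal F$ consist of $J$ and all $G_{i,t}$. Up to a constant, every $f\in\mathcal F$ has the form (1.1) with a final time $t_f$. For $f=G_{i,t}$ we have $t_f=t$, $\phi=\Phi_iw$ and $\psi=\chi=0$. We write the adjoint equation of $f$ in reversed time:

$$y_f=S\big(\phi_w(\cdot,w(t_f)),\ \tilde\psi_w,\ \tilde b_wy_f+\tilde\chi_w\big). \tag{2.5}$$

For $t<t_f$, a tilde means evaluation along $(w(u),u)$ at time $t_f-t$. For $t>t_f$ it means zero. Thus all equations (2.5) are posed on $(0,T)$, and the constants above do not depend on $f$. Put $p_f(t)=y_f(t_f-t)$ for $t<t_f$, and $p_f(t)=0$ afterwards. The usual adjoint calculus gives the gradient

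$$f'(u)=\chi_u(\cdot,w,u)+b_u(\cdot,w,u)\,p_f\quad\text{on }\Sigma. \tag{2.6}$$

**Lemma 1** *For all $f\in\mathcal F$ and $u,\tilde u\in\mathcal B$ we have $\|y_f(u)\|_\infty+\|f'(u)\|_\infty\le c$ and*

$$\|w(u)-w(\tilde u)\|_V+\|y_f(u)-y_f(\tilde u)\|_V+\|f'(u)-f'(\tilde u)\|_2\le c\|u-\tilde u\|_2 .$$

**Proof:** The data of (2.5) are uniformly bounded, which gives the first assertion. Apply (2.3) to the difference of the states, and then, using the boundedness of $y_f$, to the difference of the adjoint states. Formula (2.6) completes the proof. □

In particular, the functionals in $\mathcal F$ are uniformly Lipschitz on $\mathcal B$ for the norm of $L_1(\Sigma)$.

## 3 Optimality conditions and regularity

Fix a feasible control $u^o$. A superscript $o$ denotes evaluation at $u^o$. Two conditions are assumed throughout.

*Slater condition.* There are $\bar u\in U^{ad}$ and $\gamma>0$ with

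$$G(u^o)+G'(u^o)(\bar u-u^o)\le-\gamma . \tag{3.1}$$

*Quadratic growth.* There are $q\in[2,\infty]$ and $\delta,\varepsilon_0>0$ such that

$$J(u)\ge J(u^o)+\delta\|u-u^o\|_2^2\quad\text{for all feasible }u\text{ with }\|u-u^o\|_q\le\varepsilon_0. \tag{3.2}$$

The hypotheses of [19, Theorem 3] imply both, with $q$ equal to the exponent $\bar p$ used there. See GOLDBERG and TRÖLTZSCH [10] and [19, Theorem 2 and Lemma 4].

By (3.1) and the multiplier rule, there are finite nonnegative measures $l_i$ on $[0,T]$ such that

$$(\chi_u^o+b_u^op,\,u-u^o)_\Sigma\ge0\quad\forall u\in U^{ad},\qquad p=p_J^o+\sum_i\int_{[0,T]}p^o_{G_{i,t}}\,dl_i(t). \tag{3.3}$$

The following conditions are used only where they are named.

**(Sob)** $\Phi_i\in H^{3/2}(\Omega)$, $\Delta\Phi_i\in L_2(\Omega)$, $\partial_n\Phi_i\in L_2(\Gamma)$, and $\phi_w(\cdot,w^o(T))\in H^{1/2}(\Omega)$.

**(Lip)** $\Phi_i\in H^1(\Omega)$. The bounds $u_1,u_2$, the function $b$, and $\phi_w,\psi_w,\chi_w,\chi_u,b_w,b_u$ are Lipschitz in $(t,\xi)$, uniformly for bounded $(w,u)$. Moreover, $b$ is affine in $u$ and $\chi_{uu}\ge\nu>0$.

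**(Quad)** $\phi_w(\xi,w)=\kappa w+\phi_1(\xi)$ with $\kappa\in\mathbb R$ and $\phi_1\in H^{3/2}(\Omega)$.

**(Ind)** $\Phi_i\in H^1(\Omega)$, and there is $\theta>0$ with the following property. Let $\Gamma_\theta(t)$ be the part of $\Gamma$ where $u_1+\theta\le u^o\le u_2-\theta$ at time $t$. For almost all $t$,

$$\int_{\Gamma_\theta(t)}\Big(b_u^o\sum_i\lambda_i\Phi_i\Big)^2dS\ge\theta|\lambda|^2$$

for every $\lambda\in\mathbb R^k$ such that $\lambda_i=0$ whenever $G_{i,t}(u^o)<-\theta$.

Condition (Ind) persists when $\theta$ is decreased, so we take $\theta\le\gamma$. It requires neither strict complementarity nor any structure of the active sets.

**Lemma 2** *We always have $w^o\in\mathcal H^{3/2}(Q)$. Moreover, $w^o$ and the functions $y_f^o$, $f\in\mathcal F$, form a bounded subset*

*(a) of $\mathcal H^{3/2}(Q)$ under* (Sob);

*(b) of $\mathcal H^2(Q)$ under* (Lip);

*(c) of $\mathcal H^s(Q)$ for every $s<5/2$ under* (Lip), (Quad) *and $\Phi_i\in H^2(\Omega)$.*

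*Under* (Lip), *$u^o$ and the gradients $f'(u^o)$ are bounded in $\mathcal H^r(\Sigma)$ for every $r<1$.*

**Proof:** The first assertion and (a) are (2.4) with $r=0$.

Assume (Lip), and let $r<1$. Since $w^o(T)\in H^{1/2}(\Omega)$, all initial values in (2.5) belong to $H^{1/2}(\Omega)$. Hence the $y_f^o$ are bounded in $\mathcal H^{3/2}(Q)$, and the $p_f^o$ are bounded in $\mathcal H^r(\Sigma)\cap L_\infty(\Sigma)$. The measures $l_i$ are finite, so the function $p$ in (3.3) belongs to this space as well.

By (3.3), $u^o(t,\xi)$ minimizes the strongly convex function

$$v\mapsto\chi(t,\xi,w^o,v)+b_u(t,\xi,w^o)\,p\,v$$

on $[u_1(t,\xi),u_2(t,\xi)]$. This minimizer is a Lipschitz function of $(t,\xi,w^o,p)$ on bounded sets. Therefore $u^o\in\mathcal H^r(\Sigma)$.

It follows that the gradients (2.6) and all sources and boundary data in (1.2) and (2.5) are bounded in $\mathcal H^r$. Now (2.4) gives $w^o\in\mathcal H^{3/2+r}(Q)$, and so $w^o(T)\in H^{1/2+r}(\Omega)$, for every $r<1$. The initial values in (2.5) thus lie in $H^1(\Omega)$ in case (b) and in $H^{1/2+r}(\Omega)$ in case (c). Another application of (2.4) finishes the proof. □

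## 4 The Ritz–Galerkin approximation

Let $V_h\subset H^1(\Omega)$ be finite-dimensional spaces, with $L_2$-projectors $P_h$ and $a$-orthogonal projectors $R_h$. As in [19] we assume

$$\|v-P_hv\|_{0,\Omega}+h\|v-P_hv\|_{1,\Omega}\le ch^s\|v\|_{s,\Omega},\qquad1\le s\le2, \tag{4.1}$$

$$\|v\|_{1,\Omega}\le ch^{-1}\|v\|_{0,\Omega},\qquad v\in V_h. \tag{4.2}$$

For the highest order we also need locality.

**(FE)** There are linear projectors $I_h$ of $H^1(\Omega)$ onto $V_h$, partitions of $\Omega$ into cells $K$, and patches $\tilde K$ with $K\subset\tilde K\subset\Omega$, of diameter at most $ch$ and uniformly bounded overlap, such that

$$\|v-I_hv\|_{0,K}+h\|v-I_hv\|_{1,K}\le ch^j\|v\|_{j,\tilde K},\qquad j=1,2.$$

This is the standard interpolation property of Lagrange elements on quasi-uniform meshes that fit $\Omega$ exactly, cf. [18], [3].

Let $S_h$ be the solution operator of (2.1) with solution and test functions in $V_h$ and initial value $P_hy_0$. Estimate (2.3) holds for $S_h$ uniformly in $h$. The approximate state $w_h=w_h(u)$ is the unique solution of $w_h=S_h(w_o,0,b(\cdot,w_h,u))$. Replacing $w(u)$ by $w_h(u)$ turns $J,G,f$ into $J_h,G_h,f_h$. The gradient $f_h'$ is given by (2.5) and (2.6) with $S_h,w_h$ in place of $S,w$.

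Let $U_h^{ad}$ be convex sets, uniformly bounded in $L_\infty(\Sigma)$. We assume that they contain elements $\hat u_h$ and $\bar u_h$ with $\hat u_h\to u^o$ and $\bar u_h\to\bar u$ in $L_q(\Sigma)$. (Convexity is also used, tacitly, in [19, Lemma 1].) With the pointwise projection $\pi$ onto $[u_1,u_2]$, put

$$a_U(h)=\sup_{u\in U_h^{ad}}\|u-\pi u\|_1+\|\hat u_h-u^o\|_2^2+\sup_{f\in\mathcal F}|(f'(u^o),\hat u_h-u^o)_\Sigma| .$$

By Lemma 1, a suitable choice of $\hat u_h$ makes this at most a constant times the quantity $a_U(h)$ of [19]. If $U_h^{ad}=U^{ad}$, we take $\hat u_h=u^o$, so that $a_U(h)=0$.

The *approximate control problem* is

$$(P_h^\varepsilon)\qquad J_h(u)=\min!,\qquad G_h(u)\le0,\quad u\in U_h^{ad},\quad\|u-u^o\|_q\le\varepsilon .$$

We need not assume that the minimum is attained. In what follows $u_h$ is any feasible control with $J_h(u_h)\le\inf(P_h^\varepsilon)+a_J(h)$, where $0\le a_J(h)\to0$. We put $\alpha(h)=a_U(h)+a_J(h)$.

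The rest of this section concerns the linear equation. For $y=S(y_0,g_Q,g_\Sigma)$ let $\Pi_hy=S_h(y_0,g_Q,g_\Sigma)$. If $g_Q=0$, then by [19, (4.8), (4.9)], see also [6],

$$\max_t\|(y-\Pi_hy)(t)\|_{0,\Omega}\le ch^{3/2-\mu}(\|y_0\|_{3/2,\Omega}+\|g_\Sigma\|_\infty). \tag{4.3}$$

Define the seminorm

$$E_h(y)=\|y-R_hy\|_{L_2(H^1)}+\|y(T)-P_hy(T)\|_{0,\Omega}.$$

By (4.1) and interpolation,

$$E_h(y)\le c\|y\|_V,\qquad E_h(y)\le ch^{s-1}\|y\|_{\mathcal H^s(Q)}\quad(1<s\le2). \tag{4.4}$$

By density, $E_h(y)\to0$ for each $y$ with $\|y\|_V<\infty$, and $E_h(y)=o(h^{1/2})$ for each $y\in\mathcal H^{3/2}(Q)$.

Define $A_h$ on $V_h$ by $(A_hy,v)_\Omega=a(y,v)$. By (4.1), $P_h$ is uniformly bounded in $H^1(\Omega)$. Interpolation gives

$$\|A_h^{1/4}P_hv\|_{0,\Omega}\le c\|v\|_{1/2,\Omega},\qquad\|v_h\|_{1/2,\Omega}\le c\|A_h^{1/4}v_h\|_{0,\Omega}\quad(v_h\in V_h), \tag{4.5}$$

and, by duality,

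$$\|v_h\|_*\le c\|A_h^{-1/4}v_h\|_{0,\Omega},\qquad\|A_h^{-1/4}P_hv\|_{0,\Omega}\le c\|v\|_* . \tag{4.6}$$

**Lemma 3** *For solutions $y$ of* (2.1) *and for $y_0\in L_2(\Omega)$,*

$$\|y-\Pi_hy\|_{L_2(H^1)}\le cE_h(y),\qquad[y-\Pi_hy]\le ch^{1/2}E_h(y),\qquad\|S_h(y_0,0,0)\|_2\le c\|y_0\|_* .$$

**Proof:** As in [7], we compare with $P_hy$. The functions $\zeta=\Pi_hy-P_hy$ and $\zeta_0=R_hy-P_hy=P_h(R_hy-y)$ satisfy

$$\zeta'+A_h\zeta=A_h\zeta_0,\qquad\zeta(0)=0. \tag{4.7}$$

Elliptic duality gives $\|v-R_hv\|_{0,\Omega}\le ch\|v-R_hv\|_{1,\Omega}$. Hence $\zeta_0$ and $y-P_hy$ are bounded by $cE_h(y)$ in $L_2(H^1)$ and by $chE_h(y)$ in $L_2(Q)$. Testing (4.7) with $\zeta$ and with $A_h^{-1}\zeta$ yields

$$\|\zeta\|_V\le cE_h(y),\qquad\|A_h^{-1/2}\zeta(T)\|_{0,\Omega}+\|\zeta\|_Q\le chE_h(y).$$

In particular, $\|A_h^{-1/4}\zeta(T)\|_{0,\Omega}\le ch^{1/2}E_h(y)$. The first two assertions now follow from (2.2), (4.6) and $\|v-P_hv\|_*\le ch^{1/2}\|v-P_hv\|_{0,\Omega}$.

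For $y_h(t)=e^{-tA_h}P_hy_0$, inequality (2.2) and an expansion in eigenfunctions of $A_h$ give

$$\|y_h\|_2^2\le c\int_0^\infty\big(t^{-1/2}\|y_h\|_{0,\Omega}^2+t^{1/2}\|y_h\|_{1,\Omega}^2\big)dt\le c\|A_h^{-1/4}P_hy_0\|_{0,\Omega}^2 .$$

Now use (4.6). □

**Lemma 4** *Assume* (FE) *and let $1/2<r<1$. Then $[y-\Pi_hy]\le ch^{1+r}\|y\|_{\mathcal H^{3/2+r}(Q)}$.*

**Proof:** *Step 1.* We show that

$$\|v-R_hv\|_{0,\Gamma}\le ch^{1+r}\|v\|_{3/2+r,\Omega}. \tag{4.8}$$

For convex polyhedra this is due to [17], whose weights we use. Put $\sigma=r-1/2$, $\varrho=h+\operatorname{dist}(\cdot,\Gamma)$, and

$$|v|_{\pm}^2=\int_\Omega\varrho^{\pm2\sigma}(|\nabla v|^2+v^2)\,d\xi .$$

On each patch, $\varrho$ is comparable to a constant $\varrho_K\ge h$.

Let $N$ be the Neumann operator, defined by $a(Ng,\cdot)=(g,\cdot)_\Gamma$. Take $\|g\|_{0,\Gamma}=1$ and $z=Ng$. Then $\|z\|_{3/2,\Omega}\le c$. On $\Omega_d=\{\operatorname{dist}(\cdot,\Gamma)>d\}$ we have $\|z\|_{2,\Omega_d}\le cd^{-1/2}$. This follows by interpolating between the interior estimate $\|Ng\|_{2,\Omega_d}\le cd^{-1}\|g\|_{-1/2,\Gamma}$ and the global estimate $\|Ng\|_{2,\Omega}\le c\|g\|_{1/2,\Gamma}$.

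On the cells with $\tilde K\not\subset\Omega_h$ we have $\varrho\le ch$, and we use $\|z-I_hz\|_{1,\Omega}\le c\|z-R_hz\|_{1,\Omega}\le ch^{1/2}$. On the other cells we use (FE) with $j=2$. Since $\sigma<1/2$,

$$|z-I_hz|_+^2\le ch^{2\sigma+1}+ch^2\sum_{l\ge0}(2^lh)^{2\sigma-1}\le ch^{2r}.$$

The function $v_h=I_hz-R_hz=I_h(z-R_hz)$ satisfies $\|v_h\|_{0,\Omega}+h\|v_h\|_{1,\Omega}\le ch^{3/2}$. Hence $\|\varrho^{\sigma-1}v_h\|_{0,\Omega}\le ch^r$. For $x=\varrho^{2\sigma}v_h$, the product rule gives

$$|v_h|_+^2\le a(v_h,x)+ch^r|v_h|_+,\qquad|x|_-\le|v_h|_++ch^r .$$

Since $I_h$ reproduces multiples of $v_h$, we may subtract a constant from $\varrho^{2\sigma}$ before applying (FE) with $j=1$ (cf. [4]). This gives

$$\|x-I_hx\|_{1,K}\le c\varrho_K^{2\sigma-1}(\|v_h\|_{0,\tilde K}+h\|v_h\|_{1,\tilde K}),$$

and so $|x-I_hx|_-\le ch^r$. By Galerkin orthogonality,

$$a(v_h,x)=a(v_h,x-I_hx)+a(I_hz-z,I_hx)\le ch^r(|v_h|_++h^r).$$

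Therefore $|v_h|_+\le ch^r$ and $|z-R_hz|_+\le ch^r$.

Hardy's inequality $\|\varrho^{-\sigma}v\|_{0,\Omega}\le c\|v\|_{\sigma,\Omega}$ [11, Theorem 1.4.4.3] and (FE) give $|v-I_hv|_-\le ch\|v\|_{2+\sigma,\Omega}$. Now (4.8) follows from

$$(g,v-R_hv)_\Gamma=a(z-R_hz,v-I_hv).$$

*Step 2.* Let $\|y\|_{\mathcal H^{3/2+r}(Q)}=1$. Extend $\zeta_0$ by zero to $t\in\mathbb R$. Extend $\zeta$ by zero for $t<0$ and by (4.7) for $t>T$. Since $y$ is bounded in $H^{1/4}(0,T;H^{1+r}(\Omega))$, the Fourier transform in time satisfies

$$\int_{\mathbb R}|s|^{1/2}\|\hat\zeta_0(s)\|_{0,\Omega}^2\,ds\le ch^{2+2r}. \tag{4.9}$$

By (4.7), $\hat\zeta-\hat\zeta_0=-is(is+A_h)^{-1}\hat\zeta_0$. The $L_2$ norm of this function is at most $\|\hat\zeta_0\|_{0,\Omega}$, and its $H^1$ norm is at most $|s|^{1/2}\|\hat\zeta_0\|_{0,\Omega}$. Thus (2.2) and (4.9) give $\|\Pi_hy-R_hy\|_2\le ch^{1+r}$. Together with (4.8), this bounds the trace of $y-\Pi_hy$. The proof of Lemma 3 gives $\|y-\Pi_hy\|_Q\le ch^2$.

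For $v\in H^{1/2}(\Omega)$, Parseval's identity yields

$$|(\zeta(T),v)_\Omega|\le c\int_{\mathbb R}\|\hat\zeta_0\|_{0,\Omega}\,\|A_h(is+A_h)^{-1}P_hv\|_{0,\Omega}\,ds\le ch^{1+r}\|A_h^{1/4}P_hv\|_{0,\Omega}.$$

Here we used (4.9) and $\int|s|^{-1/2}\lambda^2(s^2+\lambda^2)^{-1}ds=c\lambda^{1/2}$. By (4.5), $\|\zeta(T)\|_*\le ch^{1+r}$. Finally, $y(T)$ is bounded in $H^{1/2+r}(\Omega)$, so $\|y(T)-P_hy(T)\|_*\le ch^{1+r}$. □

## 5 Order of convergence of the approximating controls

Let $e_h=G_h(u^o)-G(u^o)$. The argument of this section rests on the following consistency estimates, which are proved in Section 6.

**(i)** There is a function $\eta=\eta(h)$ such that, for all $f\in\mathcal F$ and $u\in\mathcal B$,

$$\|f_h'(u)-f'(u)\|_2+\|w_h(u)-w(u)\|_2\le c\,(\eta+h^{1/2}\|u-u^o\|_2). \tag{5.1}$$

**(ii)** $\eta=o(h^{1/2})$ and $\|e_h\|_C=o(h)$.

**(iii)** Under (Lip), $\eta\le ch^{3/2-\mu}$ and $\|e_h\|_C\le ch^2$.

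**(iv)** Under (Sob), $\eta\le ch$, and $e_h=e^1+e^2$ with $\|e^1\|_{H^1(0,T)}\le ch$ and $\|e^2\|_C\le ch^2$.

**(v)** Under (Lip) and $\Phi_i\in H^2(\Omega)$, we have $\|e_h\|_{H^1(0,T)}\le ch^{3/2}$. If (Quad) and (FE) hold as well, then $\eta+\|e_h\|_{H^1(0,T)}\le ch^{2-\mu}$.

Integrating (5.1) along a segment gives

$$|f_h(u)-f_h(u^o)-f(u)+f(u^o)|\le c\,\big(\eta\|u-u^o\|_2+h^{1/2}\|u-u^o\|_2^2\big). \tag{5.2}$$

We first replace the constraints of both problems by penalty terms.

**Lemma 5** *Fix a sufficiently small $\varepsilon>0$. For all $u\in\mathcal B$ with $\|u-u^o\|_q\le2\varepsilon$,*

$$\delta\|u-u^o\|_2^2\le J(u)-J(u^o)+c\,\big(\|G(u)^+\|_C+\|u-\pi u\|_1\big). \tag{5.3}$$

*For small $h$, the problem $(P_h^\varepsilon)$ has feasible controls, and all $u\in U_h^{ad}$ with $\|u-u^o\|_q\le\varepsilon$ satisfy*

$$\inf(P_h^\varepsilon)\le J_h(u)+c\|G_h(u)^+\|_C . \tag{5.4}$$

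**Proof:** Let $\varepsilon\le\min\{1,\varepsilon_0/2\}$. Put $s=\varepsilon/(2+2\|\bar u-u^o\|_q)$ and $u^s=u^o+s(\bar u-u^o)$. Then $\|u^s-u^o\|_q\le\varepsilon/2$. By (3.1) and Lemma 1, $G(u^s)\le-s\gamma+c\varepsilon^2$. The gradients are Lipschitz, so for $u$ as in (5.3) and $0\le\lambda\le1$,

$$G((1-\lambda)u+\lambda u^s)\le(1-\lambda)G(u)+\lambda(c\varepsilon^2-s\gamma)\le(1-\lambda)G(u)-2\lambda\gamma_1, \tag{5.5}$$

where $\gamma_1=s\gamma/4$. The last step holds for small $\varepsilon$, since $c$ does not depend on $\varepsilon$. From now on $\varepsilon$ is fixed, and constants may depend on it.

The mappings $G$ and $J-\delta\|\cdot-u^o\|_2^2$ are Lipschitz on $\mathcal B$ in the $L_1$ norm, and $|\pi u-u^o|\le|u-u^o|$. It therefore suffices to prove (5.3) for $u\in U^{ad}$. Let $m=\|G(u)^+\|_C$ and $\lambda=m/(m+\gamma_1)$. The control in (5.5) is then feasible and lies within $cm$ of $u$. Applying (3.2) to it gives (5.3).

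The controls $u_h^s=(1-s)\hat u_h+s\bar u_h\in U_h^{ad}$ tend to $u^s$ in $L_q(\Sigma)$. By (i) and (ii), both $G_h-G$ and its Lipschitz constant for the $L_2$ norm tend to zero uniformly on $\mathcal B$. Hence (5.5) implies, for small $h$,

$$G_h((1-\lambda)u+\lambda u_h^s)\le(1-\lambda)G_h(u)-\lambda\gamma_1 .$$

The same choice of $\lambda$, now with $m=\|G_h(u)^+\|_C$, produces a feasible control of $(P_h^\varepsilon)$ within $cm$ of $u$. The $J_h$ are uniformly Lipschitz, and (5.4) follows. □

From now on $h$ is sufficiently small, and $d=\|u_h-u^o\|_2$.

**Lemma 6** *We have $d^2\le c\,(\eta^2+\|e_h\|_C+\alpha(h))$.*

**Proof:** By (5.2) and Lemma 1, $|f_h(\hat u_h)-f_h(u^o)|\le c(a_U+\eta^2)$ for all $f\in\mathcal F$. In particular, $G_h(\hat u_h)\le\|e_h\|_C+c(a_U+\eta^2)$. So (5.4) with $u=\hat u_h$ gives

$$J_h(u_h)-J_h(u^o)\le c\,(\alpha+\eta^2+\|e_h\|_C).$$

Put $R=\eta d+h^{1/2}d^2$. From (5.2) and $G_h(u_h)\le0$ we get

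$$J(u_h)-J(u^o)\le J_h(u_h)-J_h(u^o)+cR,\qquad G(u_h)\le\|e_h\|_C+cR .$$

Thus (5.3) yields $\delta d^2\le c(\alpha+\eta^2+\|e_h\|_C+R)$. Young's inequality absorbs $R$. □

Among the Galerkin errors, only $e_h$ now enters the bound for $d$ through its square root. Under (Ind) it can be compensated by a change of the control. Put

$$T_i=\{t\in[0,T]:G_{i,t}(u^o)\ge-\theta/2\}.$$

**Lemma 7** *Assume* (Ind). *For each $e\in H^1(0,T)^k$ there is $z\in L_2(\Sigma)$ such that $z(t,\cdot)$ vanishes outside $\Gamma_\theta(t)$, $\|z\|_2\le c\|e\|_{H^1(0,T)}$, and*

$$(G_{i,t}'(u^o),z)_\Sigma+e_i(t)=0\qquad\text{for }t\in T_i,\ i=1,\dots,k.$$

**Proof:** The left side equals $Y_i(t)=(\Phi_i,y(t))_\Omega+e_i(t)$, where $y=S(0,0,b_w^oy+b_u^oz)$. Testing this equation with $\Phi_i$ gives

$$Y_i'=(b_u^oz,\Phi_i)_\Gamma+(b_w^oy,\Phi_i)_\Gamma-a(y,\Phi_i)+e_i'. \tag{5.6}$$

Divide $[0,T]$ into finitely many intervals $\Delta_l=[t_{l-1},t_l]$ on which each function $t\mapsto G_{i,t}(u^o)$ oscillates by less than $\theta/4$. Let $\mathcal I_l$ be the set of $i$ with $G_{i,t}(u^o)\ge-\theta$ throughout $\Delta_l$. On successive intervals we take

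$$z=1_{\Gamma_\theta(t)}\,b_u^o\sum_{j\in\mathcal I_l}\lambda_j(t)\Phi_j$$

and require

$$Y_i'(t)=-Y_i(t_{l-1})/(t_l-t_{l-1}),\qquad i\in\mathcal I_l,\ t\in\Delta_l. \tag{5.7}$$

By (5.6) this is a linear system for $\lambda(t)$. Its matrix is uniformly positive definite by (Ind). It determines $z(t)$ as an affine function of $y(t)$, measurable in $t$, with

$$\|z(t)\|_{0,\Gamma}\le c\,(\|y(t)\|_{1,\Omega}+|e'(t)|+|Y(t_{l-1})|).$$

Inserting this feedback into the equation for $y$ perturbs $a(y,v)$ by a bilinear form bounded by $c\|y\|_{1,\Omega}\|v\|_{0,\Gamma}$. By (2.2), Gårding's inequality is preserved. Lions' theorem [12, Chapter 3] therefore gives a solution on $\Delta_l$, together with the energy estimate. Induction over $l$ yields $\|y\|_V+\|z\|_2\le c\|e\|_{H^1(0,T)}$.

Let $t\in T_i\cap\Delta_l$. Since $G_{i,0}$ does not depend on the control, (3.1) gives $G_{i,0}(u^o)\le-\gamma\le-\theta$. Hence $l>1$, and $i\in\mathcal I_{l-1}\cap\mathcal I_l$. Equation (5.7) on $\Delta_{l-1}$ gives $Y_i(t_{l-1})=0$. On $\Delta_l$ it then gives $Y_i\equiv0$. □

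**Lemma 8** *Assume* (Ind) *and $U_h^{ad}=U^{ad}$. Let $e_h=e^1+e^2$, and suppose that*

$$\bar\eta=\eta+\|e^1\|_{H^1(0,T)}+\|e^2\|_C^{1/2}\to0 .$$

*Then $d^2\le c\,(\bar\eta^2+a_J(h))$.*

**Proof:** Let $z_0$ be the function of Lemma 7 for $e^1$. Fix a constant $0<\theta_1\le\min\{1,\theta/2\}$ with $\|\theta_1\|_q\le\varepsilon$. Put $z=z_0$ where $|z_0|\le\theta_1$, and $z=0$ elsewhere. Then

$$\|z\|_2\le c\bar\eta,\qquad\|z-z_0\|_1\le\|z_0\|_2^2/\theta_1\le c\bar\eta^2 .$$

Since the gradients are bounded in $L_\infty(\Sigma)$,

$$f_h(u^o)+(f'(u^o),z)_\Sigma=f(u^o)+O(\bar\eta^2)\qquad\text{for }f=G_{i,t},\ t\in T_i. \tag{5.8}$$

We test the approximate problem with $u^o+z$ and the exact problem with $u_h-z$. Put $R=\bar\eta^2+\bar\eta d+h^{1/2}d^2$. By (5.2) and Lemma 1, uniformly in $f\in\mathcal F$,

$$f_h(u^o+z)=f_h(u^o)+(f'(u^o),z)_\Sigma+O(\bar\eta^2), \tag{5.9}$$

$$f(u_h-z)-f(u^o)=f_h(u_h)-f_h(u^o)-(f'(u^o),z)_\Sigma+O(R). \tag{5.10}$$

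We claim that

$$G_h(u^o+z)\le c\bar\eta^2,\qquad G(u_h-z)\le cR .$$

For $t\in T_i$ this follows from (5.8)–(5.10), because $G(u^o)\le0$ and $G_h(u_h)\le0$. For $t\notin T_i$ both left sides are at most $-\theta/2+o(1)$, since $d\to0$ by Lemma 6 and (ii).

The control $u^o+z$ belongs to $U^{ad}$, and $\|z\|_q\le\varepsilon$. So (5.4) and (5.9) give

$$J_h(u_h)\le J_h(u^o)+(J'(u^o),z)_\Sigma+c\bar\eta^2+a_J .$$

Insert this into (5.10) for $f=J$. The terms linear in $z$ cancel, and

$$J(u_h-z)-J(u^o)\le cR+a_J .$$

The control $u=u_h-z$ can violate (1.3) only where $z\ne0$, and only by at most $|z|$. At such a point $u^o$ has distance at least $\theta$ from both bounds, so $|u_h-u^o|\ge\theta/2$. Hence

$$\|u-\pi u\|_1\le\frac2\theta\int_\Sigma|z|\,|u_h-u^o|\,dSdt\le c\bar\eta d .$$

Now (5.3) gives $\delta\|u_h-z-u^o\|_2^2\le cR+a_J$. Thus $d^2\le c(R+a_J)$, and Young's inequality completes the proof. □

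We can now prove the main result.

**Theorem 1** *Let $u^o$ be feasible for* (P) *and satisfy* (3.1) *and* (3.2). *Let $V_h$ satisfy* (4.1) *and* (4.2), *and fix a sufficiently small $\varepsilon>0$. Let $U_h^{ad}$ and $u_h$ be as in Section 4, and put*

$$D_h=\|u_h-u^o\|_2+\|w_h(u_h)-w^o\|_2 .$$

*For all sufficiently small $h$ the following estimates hold.*

*(a) Without further assumptions, $D_h\le o(h^{1/2})+c\,\alpha(h)^{1/2}$.*

*(b) Under* (Lip), *$D_h\le c\,(h+\alpha(h)^{1/2})$.*

*Suppose in addition that* (Ind) *holds and $U_h^{ad}=U^{ad}$.*

*(c) Under* (Sob), *$D_h\le c\,(h+\alpha(h)^{1/2})$.*

*(d) Under* (Lip) *and $\Phi_i\in H^2(\Omega)$, $D_h\le c\,(h^{3/2-\mu}+\alpha(h)^{1/2})$.*

*(e) Under* (Lip), (Quad), (FE) *and $\Phi_i\in H^2(\Omega)$, $D_h\le c\,(h^{2-\mu}+\alpha(h)^{1/2})$.*

*If $U_h^{ad}=U^{ad}$ and $u_h$ solves $(P_h^\varepsilon)$ exactly, one may take $\alpha(h)=0$.*

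**Proof:** By (5.1) and Lemma 1, $D_h\le c(d+\eta)$. Parts (a) and (b) follow from Lemma 6 with (ii) and (iii). Part (c) follows from Lemma 8 with (iv). For (d) and (e), take $e^2=0$ in Lemma 8 and use (iii) and (v). □

**Remark 1** If $q<\infty$ and $\alpha(h)\to0$, then $\|u_h-u^o\|_q\le cD_h^{2/q}\to0$. The constraint $\|u-u^o\|_q\le\varepsilon$ is then inactive for small $h$.

**Corollary 1** *In the setting of Theorem 1(b), let $u_1,u_2$ be constant and $q<\infty$. Partition $\Sigma$ into products of time intervals of length at most $h^2$ and pieces of $\Gamma$ of diameter at most $h$ and measure at least $ch^{n-1}$. Let $U_h^{ad}$ be the set of admissible step functions on this partition. Then the solutions of $(P_h^\varepsilon)$ satisfy $D_h\le ch^{1-\mu}$.*

**Proof:** Let $M_h$ be the cellwise mean, and take $\hat u_h=M_hu^o$ and $\bar u_h=M_h\bar u$. For $r<1$ we have $\|v-M_hv\|_2\le ch^r\|v\|_{\mathcal H^r(\Sigma)}$. Moreover,

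$$(f'(u^o),\hat u_h-u^o)_\Sigma=(f'(u^o)-M_hf'(u^o),\hat u_h-u^o)_\Sigma .$$

Lemma 2 therefore gives $a_U(h)\le ch^{2r}$. □

## 6 Proof of the estimates (i)–(v)

**(i)** We take

$$\eta(h)=[w^o-\Pi_hw^o]+\sup_{f\in\mathcal F}\,[y_f^o-\Pi_hy_f^o]+h^{3/2-\mu},$$

and omit the last term under (Quad).

Let $u\in\mathcal B$, $w=w(u)$ and $w_h=w_h(u)$. We have

$$w_h-\Pi_hw=S_h\big(0,0,b(\cdot,w_h,u)-b(\cdot,w,u)\big).$$

Thus (2.3) gives $\|w_h-\Pi_hw\|_V\le c\|w-\Pi_hw\|_2$. With Lemma 3 and (4.3) we obtain

$$[w_h-w]\le c[w-\Pi_hw],\qquad\|w_h-w\|_{L_2(H^1)}\le cE_h(w), \tag{6.1}$$

$$\max_t\|(w_h-w)(t)\|_{0,\Omega}\le c\,(h^{3/2-\mu}+[w-\Pi_hw]). \tag{6.2}$$

The operator $\Pi_h$ is linear. Applying Lemma 3, (4.4) and Lemma 1 to $w-w^o$ and to $y_f-y_f^o$, we find

$$[w-\Pi_hw]+[y_f-\Pi_hy_f]\le cX,\qquad X:=\eta+h^{1/2}\|u-u^o\|_2 .$$

In particular, $[w_h-w]\le cX$.

Write the discrete adjoint state as $y_{f,h}=\Pi_hy_f+y^1+y^2$, where

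$$y^1=S_h\big(\phi_w(\cdot,w_h(T))-\phi_w(\cdot,w(T)),0,0\big)$$

if $f=J$, and $y^1=0$ otherwise. The initial value of $y^1$ has norm $\|\cdot\|_*$ at most $cX$. This follows from (6.1) under (Quad), and from (6.2) otherwise. By Lemma 3, $\|y^1\|_2\le cX$.

The function $y^2$ solves a Galerkin equation with zero initial value. Up to the reversal of time, its source is bounded by $c|w_h-w|$. Since the *exact* adjoint state $y_f$ is bounded, its boundary datum is bounded by

$$c\,\big(|y^2|+|y^1|+|y_f-\Pi_hy_f|+|w_h-w|\big).$$

By (2.3), $\|y^2\|_V\le cX$, and therefore $\|y_{f,h}-y_f\|_2\le cX$. Formula (2.6) and the boundedness of $y_f$ now give (5.1).

**(ii)** Each $y_f^o$ is the sum of $S(y_f^o(0),0,0)$ and a function that is bounded in $\mathcal H^{3/2}(Q)$ by (2.4). There are at most $k+1$ different initial values $y_f^o(0)$. Hence $E_h(y_f^o)\to0$ uniformly in $f$. Also $E_h(w^o)=o(h^{1/2})$ by Lemma 2. Lemma 3 gives $\eta=o(h^{1/2})$, and (6.2) gives $\|e_h\|_C=o(h)$.

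For the remaining estimates put

$$e=w_h(u^o)-w^o,\qquad B=b(\cdot,w_h(u^o),u^o)-b(\cdot,w^o,u^o).$$

Then $|B|\le c|e|$, $|B-b_w^oe|\le c|e|^2$, and

$$(e',v)_\Omega+a(e,v)=(B,v)_\Gamma\qquad\forall v\in V_h. \tag{6.3}$$

**(iii)** Lemmas 2 and 3, (4.4) and (6.1) give the bound for $\eta$, as well as

$$\|e\|_{L_2(H^1)}\le ch,\qquad[e]\le ch^{3/2}. \tag{6.4}$$

Fix $i$ and $t$. On $(0,t)$ let $p=p^o_{G_{i,t}}$ and $\tilde p=p-P_hp$. The function $p$ satisfies $-(p',v)_\Omega+a(p,v)=(b_w^op,v)_\Gamma$ and $p(t)=\Phi_i$. Test this equation with $e$, and (6.3) with $P_hp$. Since $\tilde p$ is orthogonal to $V_h$ in $L_2(\Omega)$,

$$\begin{aligned}(\Phi_i,e(t))_\Omega={}&-(w_o-P_hw_o,\tilde p(0))_\Omega\\&+\int_0^t\big\{a(e,\tilde p)-((w^o)',\tilde p)_\Omega-(B,\tilde p)_\Gamma+(B-b_w^oe,p)_\Gamma\big\}\,ds .\end{aligned}$$

By Lemma 2, $(w^o)'\in L_2(Q)$, and $p$ is bounded in $L_2(0,t;H^2(\Omega))\cap C([0,t],H^1(\Omega))$ uniformly in $t$. By Lemma 1, its trace is uniformly bounded. In view of (4.1), (2.2) and (6.4), the five terms on the right are of order $h^2,h^2,h^2,h^3,h^3$. Thus $\|e_h\|_C\le ch^2$.

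**(iv), (v)** The bounds for $\eta$ follow from Lemmas 2, 3 and 4. Write $e_h=e^1+e^2$ with

$$e_i^1=(P_h\Phi_i,e)_\Omega,\qquad e_i^2=-(\Phi_i-P_h\Phi_i,\,w^o-P_hw^o)_\Omega .$$

Then $e_i^1(0)=0$, and (6.3) gives

$$(e_i^1)'=(B,P_h\Phi_i)_\Gamma-a(e,\Phi_i)+a(e,\Phi_i-P_h\Phi_i).$$

By Green's formula, $|a(e,\Phi_i)|\le c(\|e\|_{0,\Omega}+\|e\|_{0,\Gamma})$. Consequently,

$$\|e_i^1\|_{H^1(0,T)}\le c\,\big([e]+\|e\|_{L_2(H^1)}\|\Phi_i-P_h\Phi_i\|_{1,\Omega}\big). \tag{6.5}$$

Under (Sob), the right side is at most $c(h+h^{1/2}h^{1/2})$ by (6.1). Moreover, $\|e^2\|_C\le ch^{3/2}h^{1/2}$, since $w^o\in C([0,T],H^{1/2}(\Omega))$. This proves (iv).

Under (Lip) and $\Phi_i\in H^2(\Omega)$, we have $\|e^2\|_{H^1(0,T)}\le ch^2$, because $(w^o)'\in L_2(Q)$. By (6.4) and (6.5), $\|e_h\|_{H^1(0,T)}\le c([e]+h^2)\le ch^{3/2}$. If (Quad) and (FE) hold as well, then (6.1) and Lemmas 2 and 4 give $[e]\le ch^{2-\mu}$. This proves (v). □

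## 7 Sharpness of the orders

The examples exploit the fact that the Galerkin method overestimates the lowest eigenvalue. A stationary exact state then has a slowly decaying approximation, which opens a gap in the state constraint.

Let $g\in C(\Gamma)$ be such that $\Phi=Ng$ is positive on $\bar\Omega$. The operator $N$ maps $C(\Gamma)$ continuously into $H^{3/2}(\Omega)$, into the spaces $W_p^\sigma(\Omega)$ of [19], and hence into $C(\bar\Omega)$. Put $\beta=g/\Phi$. One such function is $\Phi=e^{\xi_1}$.

Choose $m\in C^\infty[0,T]$, positive on $[0,T)$. Choose $c_0\in C^\infty[0,T]$, positive on $[0,T/2)$ and zero on $[T/2,T]$. Consider the problem

$$\begin{gathered}\tfrac12\|u\|_2^2-(\Phi,w(T))_\Omega=\min!,\\ w_t=\Delta w-w,\qquad\partial_nw=\beta w+m(t)u,\qquad w(0)=\Phi,\\|u|\le1,\qquad(\Phi,w(t))_\Omega\le\|\Phi\|_{0,\Omega}^2+c_0(t).\end{gathered} \tag{7.1}$$

The boundary condition is linear and needs no cut-off. The form $a_\beta(y,v)=a(y,v)-(\beta y,v)_\Gamma$ satisfies $a_\beta(\Phi,\cdot)=0$. Therefore

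$$G(u)(t)=\int_0^tm\,(\Phi,u)_\Gamma\,ds-c_0(t),\qquad J(u)=J(0)+\tfrac12\|u\|_2^2-G(u)(T).$$

So $u^o=0$ is optimal, $w^o\equiv\Phi$, and (3.2) holds globally. Condition (3.1) holds with $\bar u=-1$. The second derivative of the Lagrange function is $\|u\|_2^2$, so the second order condition of [19] holds too. Conditions (Sob) and (Quad) are satisfied. Condition (Lip) holds if $g$ is smooth, and (Ind) holds if $m\equiv1$.

Let $U_h^{ad}=U^{ad}$. Take any $q\in[2,\infty]$ and $\varepsilon$ as in Theorem 1, and let $u_h$ be the unique solution of $(P_h^\varepsilon)$. Put

$$d=\|u_h\|_2,\qquad E=E(h)=\|\Phi-R_h\Phi\|_{1,\Omega},\qquad M(\tau)=\|m\|_{L_2(T-\tau,T)} .$$

**Lemma 9** *For small $h$ and every $\tau\in(0,T/4]$, at least one of the inequalities*

$$E^2\tau\le c\,\big(M(2\tau)+h^{1/2}E\big)\,d,\qquad M(\tau)\le c\,(d+h^{1/2}E)$$

*holds, with $c$ independent of $h$ and $\tau$.*

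**Proof:** Let $\Phi_h(t)$ be the approximate state for $u=0$. By (6.1) and Lemma 3, $\|\Phi_h-\Phi\|_2\le ch^{1/2}E$. Duhamel's formula and the symmetry of $a_\beta$ give

$$G_h(u)(t)=e_h(t)+\int_0^tm(s)(\Phi_h(t-s),u(s))_\Gamma\,ds-c_0(t), \tag{7.2}$$

and $J_h'(u)=u-m\,\Phi_h(T-\cdot)$.

Since $\Phi$ is a positive eigenfunction of $a_\beta$, its eigenvalue $0$ is the lowest one and is simple. Write $v\in V_h$ as $v=\kappa\Phi+v^\perp$, orthogonally in $L_2(\Omega)$. Then $\|v^\perp\|_{1,\Omega}\ge|\kappa|E$. The spectral gap and Gårding's inequality yield

$$a_\beta(v,v)\ge c\|v^\perp\|_{1,\Omega}^2\ge cE^2\|v\|_{0,\Omega}^2 .$$

Thus all eigenvalues $\lambda_j$ of $a_\beta$ on $V_h$ are at least $cE^2$. Let $\kappa_j$ be the coefficients of $P_h\Phi$ in an orthonormal eigenbasis. Then

$$\|\Phi\|_{0,\Omega}^2+e_h(t)=\sum_j\kappa_j^2e^{-\lambda_jt}.$$

As $\|e_h\|_C\to0$, it follows that $e_h'\le-cE^2$ on $[0,T]$.

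Suppose first that $G_h(u_h)(t)=0$ for some $t\in[T-\tau,T]$. By (7.2),

$$0\le G_h(u_h)(t)-G_h(u_h)(T-2\tau)\le-cE^2\tau+c'\big(M(2\tau)+h^{1/2}E\big)d .$$

This is the first inequality.

Otherwise $G_h(u_h)<0$ on $[T-\tau,T]$. Fix $\kappa\in(0,1]$ with $|\kappa m\Phi|\le1$ and $\|\kappa m\Phi\|_q\le\varepsilon/2$. Let $\tilde u$ equal $u_h$ before the time $T-\tau$ and $\kappa m\Phi$ afterwards. Then $\|\tilde u\|_q\le\varepsilon$. This is clear for $q=\infty$ and follows from Remark 1 for $q<\infty$.

The approximate state up to time $T-\tau$ is unaffected by this change. Hence $u_h+\lambda(\tilde u-u_h)$ is feasible for small $\lambda>0$. With $Y=\|\Phi\|_{0,\Gamma}M(\tau)$, optimality gives

$$0\le(J_h'(u_h),\tilde u-u_h)_\Sigma\le-\kappa Y^2+2Yd+ch^{1/2}E\,(Y+d).$$

If $Y\le d$, the second inequality is immediate. If $Y>d$, it follows on dividing by $Y$. □

We use Lemma 9 in two ways. If $m\equiv1$ and $\tau=T/4$, its second inequality is impossible for small $h$, because $d\to0$. Hence

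$$d\ge cE^2\qquad\text{if }m\equiv1. \tag{7.3}$$

If $\tau=\tau(h)$ is such that $M(\tau)$ and $M(2\tau)$ are comparable to $E\tau^{1/2}$, and $h/\tau\to0$, then either inequality gives

$$d\ge cE\tau^{1/2}. \tag{7.4}$$

**Lemma 10** *Let $V_h$ satisfy* (4.1) *and* (4.2), *and let $0<\omega(h)\to0$. There is $g\in C(\Gamma)$ such that $\Phi=Ng$ is positive on $\bar\Omega$ and $E(h)\ge\omega(h)^{1/4}h^{1/2}$ along a sequence $h\to0$.*

**Proof:** In a chart of $\Gamma$ with coordinates $x$, let $g_\lambda$ be $\cos(\lambda x_1)$ times a fixed smooth cut-off function. For large $\lambda$ we have $\|g_\lambda\|_{-1/2,\Gamma}\ge c\lambda^{-1/2}$ and $\|g_\lambda\|_{-3/2,\Gamma}\le c\lambda^{-3/2}$. Elliptic theory gives the same bounds for $\|Ng_\lambda\|_{1,\Omega}$ and $\|Ng_\lambda\|_{0,\Omega}$, respectively. By (4.2),

$$\|Ng_\lambda-P_hNg_\lambda\|_{1,\Omega}\ge c'\lambda^{-1/2}-c''h^{-1}\lambda^{-3/2}.$$

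Take $\lambda=2c''/(c'h)$. Since $P_h$ is uniformly bounded in $H^1(\Omega)$, we get $\|(I-R_h)Ng_\lambda\|_{1,\Omega}\ge ch^{1/2}$. Thus the norms of the operators

$$\omega(h)^{-1/4}h^{-1/2}(I-R_h)N:\ C(\Gamma)\to H^1(\Omega)$$

tend to infinity. Fix a sequence $h\to0$. By the Banach–Steinhaus theorem, the images of $g$ along this sequence are unbounded for a dense set of $g$. That set meets the nonempty open set $\{g:\min_{\bar\Omega}Ng>0\}$. □

By *linear finite elements* we mean spaces that satisfy (4.1) and (4.2) and whose members are affine on the simplices of a quasi-uniform mesh of width $h$. Cells at the boundary may be treated in any way.

**Theorem 2** *Let $V_h$ satisfy* (4.1) *and* (4.2), *and let $0<\omega(h)\to0$. Each of the following statements holds for a suitable problem* (7.1), *where $d=\|u_h-u^o\|_2$.*

*(a) $\limsup_{h\to0}d/(\omega(h)h^{1/2})=\infty$.*

*(b) Conditions* (Ind) *and* (Sob) *hold, and $\limsup_{h\to0}d/(\omega(h)h)=\infty$.*

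*For linear finite elements, each of the following holds for a suitable problem* (7.1) *with $C^\infty$ data satisfying* (Lip) *and* (Quad).

*(c) $\limsup_{h\to0}d/(\omega(h)h)=\infty$.*

*(d) For a prescribed $\mu>0$, $d\ge ch^{1+\mu}$ for all small $h$.*

*(e) Condition* (Ind) *holds, and $d\ge ch^2$ for all small $h$.*

**Proof:** We first construct $m$ for a given $\Phi$ and a given sequence $h\to0$ on which $E(h)>0$. Put $\tau_l=8^{-l}T$ for $l\ge1$. Select $h_l$ from the sequence so that

$$E(h_{l+1})<E(h_l)\le2^{-l^2},\qquad h_l+\omega(h_l)\le\tau_l^2 .$$

Set $m=E(h_l)$ on $[T-2\tau_l,T-\tau_l/2]$, $m=E(h_1)$ on $[0,T-2\tau_1]$, and $m(T)=0$. Fill the gaps $[T-\tau_l/2,T-\tau_l/4]$ with rescaled copies of one smooth monotone step. The numbers $E(h_l)$ decay faster than every power of $\tau_l$, so $m\in C^\infty[0,T]$. Since $m$ is nonincreasing,

$$E(h_l)(\tau_l/2)^{1/2}\le M(\tau_l)\le M(2\tau_l)\le E(h_l)(2\tau_l)^{1/2}.$$

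By (7.4), for large $l$,

$$d\ge c\,\omega(h)^{1/4}E(h)\qquad\text{at }h=h_l. \tag{7.5}$$

Take $\Phi$ and the sequence from Lemma 10. Then (7.5) gives $d\ge c\,\omega^{1/2}h^{1/2}$ along $h_l$, which proves (a). With $m\equiv1$ instead, (7.3) gives $d\ge c\,\omega^{1/2}h$ along the sequence, which proves (b).

For linear finite elements take $\Phi=e^{\xi_1}$. On each interior simplex $K$, the derivative $\partial_1R_h\Phi$ is constant, so $\|\partial_1(\Phi-R_h\Phi)\|_{0,K}^2\ge ch^2|K|$. Hence $E(h)\ge ch$. Now (7.5) proves (c), and (7.3) proves (e).

For (d), take $m=(T-t)^j$ with an integer $j\ge\max\{2,1/(2\mu)\}$, and $\tau=E^{1/j}$. Then $h/\tau\to0$, and $M(\tau)$ and $M(2\tau)$ are constant multiples of $E\tau^{1/2}$. By (7.4), $d\ge ch^{1+1/(2j)}$. □

**Remark 2** In (d), the inequality in (Ind) holds uniformly on every interval $[0,T']$ with $T'<T$. Its degeneration at the single instant $t=T$ is enough to lower the order from almost two to almost one.
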